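# Gaussian Approximation of Dirichlet Posteriors and Robust Credible Intervals, Uniformly in the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible intervals for entropy and mutual information under a Dirichlet posterior, and their robust versions in Walley's Imprecise Dirichlet Model (IDM), are commonly obtained from a Gaussian approximation. We bound its error with no condition on the number of categories or on the individual counts. Let $N\ge1$ be the sum of the Dirichlet parameters. Let $F$ and $\sigma$ be the exact posterior mean and standard deviation of the entropy, the mutual information, or another functional obeying the same derivative bounds. For every real $z$, the posterior quantile at level $\Phi(z)$ is within $C(1+z^2)\log(eN)/N$ of $F+z\sigma$. The posterior also has an Edgeworth expansion of every order in the single parameter $\log(eN)/(N\sigma)$. The entropy attains both error orders. For the IDM we obtain robust credible intervals that are conservative at every sample size. For fixed level and prior strength, we determine the best one-sided bounds and the shortest two-sided length to second order. The constants are universal for each order, but are not evaluated numerically.

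**Contents.** 1 Introduction · 2 Dirichlet Posteriors and Regular Functionals · 3 Cumulant Bounds · 4 Edgeworth Expansions of Every Order · 5 Conservative Quantiles at Every Level · 6 Robust Credible Intervals · 7 Entropy and Mutual Information · 8 Conclusions · A Properties of the $\Psi$ Function · B Symbols

## 1 Introduction

This work determines the shape of the Dirichlet posterior of entropy, mutual information and similar functionals, with error bounds that hold for all alphabets and all data. In the IDM [Wal96], counts $n_1,\dots,n_d$ of total $n$ lead to a set of Dirichlet posteriors for the chances $\pi$. Their parameters are $n_i+st_i$, where $t$ ranges over the simplex. Hutter [Hut09] bounded the lower and upper posterior means $\underline F,\overline F$ of functionals $\mathcal F(\pi)$. To obtain robust *credible* intervals he added a Gaussian multiple of the standard deviation, and noted that this step is not conservative.

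The IDM makes the missing error bound hard to obtain. The model is designed for alphabets that may be refined at will, so $d$ can exceed $n$ by any amount. Its Dirichlet parameters come arbitrarily close to zero on unobserved categories. The posterior of the vector $\pi$ is then far from Gaussian, and the derivatives of the entropy are unbounded where that posterior lives.

We show that the posterior of $\mathcal F(\pi)$ is nevertheless controlled by two numbers: its standard deviation $\sigma$, and $\varepsilon=K\log(eN)/N$. Here $N=n+s\ge1$, and $K$ bounds certain derivatives of $\mathcal F$ up to order $r$ (Definition 1). For entropy, mutual information and conditional mutual information, $K$ depends only on $r$. With $F$ the posterior mean and $q(z)$ the posterior quantile at level $\Phi(z)$, we prove
$$|q(z)-F-z\sigma|\le C(1+z^2)\,\varepsilon\qquad\text{for all }z\in\mathbb R. \tag{1}$$
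With $\mathcal E_r$ the Edgeworth approximation built from the first $r\geq2$ posterior cumulants, we prove
$$\sup_x\big|P[\mathcal F\le x]-\mathcal E_r(x)\big|\le C_r(\varepsilon/\sigma)^{r-1}. \tag{2}$$
Neither constant depends on $d$ or on the Dirichlet parameters. In particular, along any sequence of tables, the posterior of the mutual information is asymptotically normal as soon as $N\sigma/\log(eN)\to\infty$.

For the IDM, with $z$ and $s$ fixed and $r=3$, the smallest robust upper credible bound is
$$\sup_t q_t(z)=\overline F+z\sigma+(z^2-1)\frac{\kappa_3}{6\sigma^2}+O(\varepsilon^2/\sigma). \tag{3}$$
Here $\sigma$ and the third cumulant $\kappa_3$ may be computed under any one prior. If $\sigma$ is of order $n^{-1/2}$, the remainder is $O(n^{-3/2}\log^2n)$ for tables of any size. Up to logarithms, this is the accuracy sought in [Hut09, §8]. The skewness term, which the Gaussian approximation omits, can be as large as the imprecision $\overline F-\underline F$.

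Earlier distributional results restrict the alphabet or the functional. Posterior moments of information measures are computed in [WW95, HZ05]. Boucheron and Gassiat [BG09] prove posterior normality of the entropy for growing $d$, under conditions that include $d^3\ll n\pi_{\min}$, where $\pi_{\min}$ is the smallest true chance. Katsevich [Kat23] obtains normality of the whole vector for $d^2\ll n\pi_{\min}$, which still forces $n\gg d^3$. Posterior Edgeworth expansions in regular parametric models are justified in [KK20]. For linear functionals of Dirichlet processes there are limit theorems [Lo87, RV21], a second-order expansion [Wen89], and sharp dimension-free Gaussian tail bounds when the extreme categories have large parameters [BMN+23]. Rosa [Ros26] derives semiparametric Bernstein–von Mises theorems by Stein's method, with an application to Dirichlet priors. We know of no earlier bound like (1) or (2) that covers mutual information, or even entropy, for all Dirichlet parameters. Inequality (1) has the form of Tusnády's inequality for the binomial law [CP04].

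The proofs follow the posterior along imaginary future observations, that is, along the Pólya urn [BM73, FHW23]. This is in the spirit of stochastic localization [Eld13]. Recursions for conditional cumulants are known [Bri69, FM21, FGR22], as are Lindeberg arguments and expansions for martingales [Bol82, Myk93]. That a Hessian bound can force normality in any dimension is the idea of second-order Poincaré inequalities [Cha09]. The new ingredients are alphabet-free cumulant bounds in terms of the true variance, and two comparison arguments that convert them into (1) and (2).

Section 2 fixes the setting. Section 3 bounds the cumulants and their response to one more observation. Sections 4 and 5 prove (2) and (1). Section 6 treats the IDM. Section 7 gives examples and shows that the error orders are sharp. Section 8 concludes. Appendix A proves a calculus lemma, and Appendix B lists the notation.

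## 2 Dirichlet Posteriors and Regular Functionals

This section introduces the posteriors and the class of functionals that we study.

**Dirichlet posteriors.** Let $\Delta=\{\pi\in[0,1]^d:\pi_+=1\}$, where $x_+:=\sum_ix_i$. For $a\in(0,\infty)^d$, let $P_a$ be the law on $\Delta$ with density proportional to $\prod_i\pi_i^{a_i-1}$, and let $E_a$ be its expectation. Put $N=a_+$ and $u=a/N=E_a[\pi]$. Our only assumption on $a$ is $N\ge1$.

For a continuous $\mathcal F:\Delta\to\mathbb R$, let $\kappa_j=\kappa_j(a)$ be the $j$th cumulant of $\mathcal F(\pi)$. We write $F=\kappa_1$, $\sigma^2=\kappa_2$ and
$$q(z)=\inf\{x:P_a[\mathcal F\le x]\ge\Phi(z)\}.$$
Here $\Phi$ and $\varphi$ denote the standard normal distribution function and density. We take $\mathcal F$ non-constant, so that $\sigma>0$.

**Regular functionals.** Extend $\mathcal F$ to $(0,\infty)^d$ by $\mathcal F(x)=x_+\mathcal F(x/x_+)$, and let $\partial_i$ denote partial derivatives of this extension.

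**Definition 1 (Regularity).** *Let $r\ge2$. We call $\mathcal F$ $r$-regular with constant $K$ if its extension is $C^r$ and, for all interior $\pi\in\Delta$, all $i$ and all $2\le p\le r$,*
$$|\partial_i\mathcal F(\pi)|\le K\log\frac e{\pi_i},\qquad \sum_{j_2,\dots,j_p}\pi_{j_2}\cdots\pi_{j_p}\,\big|\partial_i\partial_{j_2}\cdots\partial_{j_p}\mathcal F(\pi)\big|\le K. \tag{4}$$

Linear combinations of regular functionals are regular, and the constants add with the absolute values of the coefficients.

**Example 2 (Information measures).** Partition the categories into cells $A$, and put $x_A=\sum_{i\in A}x_i$. The entropy of the partition extends to
$$\mathcal H(x)=x_+\log x_+-\sum_Ax_A\log x_A.$$
For $i\in A$ we have $\partial_i\mathcal H(\pi)=\log(1/\pi_A)\in[0,\log(1/\pi_i)]$. A derivative of $x_A\log x_A$ of order $p\ge2$ equals $\pm(p-2)!\,x_A^{1-p}$ if all its indices lie in $A$, and vanishes otherwise. So $\mathcal H$ is $r$-regular with $K=2(r-2)!$.

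Hence the mutual information $\mathcal I=\mathcal H_{row}+\mathcal H_{col}-\mathcal H_{joint}$ is $r$-regular with $K=6(r-2)!$, for tables of any size. Conditional mutual information is covered in the same way, as are the differences of mutual informations that compare edges of robust trees [ZH05]. Polynomials $\sum\phi(j_1,\dots,j_g)\pi_{j_1}\cdots\pi_{j_g}$ with $|\phi|\le1$ are also regular, since their derivatives are bounded in terms of $g$ and $r$. ◇

**Problem setup and notation.** From now on $\mathcal F$ is $r$-regular with constant $K$, and
$$\varepsilon=\varepsilon_N:=K\log(eN)/N.$$
If $|\partial_i\mathcal F|\le K$, every statement and proof below also holds with $\varepsilon_N=K/N$. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ involve positive constants that depend only on $r$.

Since $1+\log x\le2x^{1/4}$ for $x\ge1$,
$$\varepsilon_{N+k}\le2\varepsilon_N\Big(\frac N{N+k}\Big)^{3/4}. \tag{5}$$
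Also $\sum_{k\ge0}(N/(N+k))^{5/4}\le5N$. Therefore
$$\sum_{k\ge0}\frac{\varepsilon_{N+k}^m}{(N+k)^\beta}\le 5\cdot2^m\,\varepsilon_N^mN^{1-\beta}\qquad\text{if }m\geq1\text{ and }\tfrac34m+\beta\ge\tfrac54. \tag{6}$$
For $\xi\in\mathbb R^d$ we use the weighted norms $\|\xi\|_\varrho=(\sum_iu_i|\xi_i|^\varrho)^{1/\varrho}$, $1\le\varrho\le\infty$.

## 3 Cumulant Bounds

In this section we bound the cumulants of $\mathcal F$ and their change under one more observation. Two identities reduce a cumulant to cumulants of lower order with differentiated entries. The alphabet enters only through averages with weights $u_i$, which is why its size drops out.

**The urn.** Draw $\pi$ from $P_a$, and then draw observations i.i.d. from $\pi$. Let $a^k$ be $a$ plus the counts of the first $k$ observations. Given these observations, $\pi$ has law $P_{a^k}$, and the next state is $a^k+e_i$ with probability $u_i^k=a_i^k/(N+k)$. The martingale $u^k$ converges to $\pi$. So if $X(\pi)$ has all moments, then $E_{a^k}X\to X$ almost surely and in every $L^p$, $p<\infty$.

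For a list $B=(X_1,\dots,X_m)$ of such variables, put $L=\sum_l\lambda_lX_l$. The joint cumulant $\kappa_a(B)$ is the coefficient of $\lambda_1\cdots\lambda_m$ in the formal series $\log E_ae^L$. Define the vector $c(B)$ by
$$c_i(B):=\kappa_a(X_1,\dots,X_m,\pi_i)/u_i,\qquad\text{so that}\quad\textstyle\sum_iu_ic_i(B)=0.$$
Since $dP_{a+e_i}/dP_a=\pi_i/u_i$, the coefficient of $\prod_{l\in B'}\lambda_l$ in $E_{a+e_i}e^L/E_ae^L$ is $c_i(B')$ for every non-empty sublist $B'$. Taking logarithms gives
$$\kappa_{a+e_i}(B)-\kappa_a(B)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B'\in\mathcal P}c_i(B'), \tag{7}$$
where $\mathcal P$ runs over the partitions of $B$. The one-block term has mean zero under $u$. For $m\ge2$ we have $\kappa_{a^k}(B)\to0$ in $L^1$. Telescoping along the urn therefore yields
$$|\kappa_a(B)|\le (m-1)!\sum_{k\ge0}\ \sum_{|\mathcal P|\ge2}E\sum_iu_i^k\prod_{B'\in\mathcal P}|c_i^k(B')|\qquad(m\ge2), \tag{8}$$
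where $c^k$ is computed at $a^k$.

**Integration by parts.** Write $\pi_j=e^{\theta_j}/\sum_ie^{\theta_i}$ and $T_\xi=\sum_j\xi_j\,\partial/\partial\theta_j$. We may take the $e^{\theta_j}$ to be independent Gamma$(a_j)$ variables. Their sum has mean $N$ and is independent of $\pi$. Let $G(\pi)$ be $C^1$, and suppose that $G$ and its $\theta$-gradient grow at most polynomially in $\theta$. Then
$$E_a[\partial G/\partial\theta_j]=E[(e^{\theta_j}-a_j)G]=N\operatorname{Cov}_a(G,\pi_j).$$
Apply this to the coefficients of $G=e^L$ and divide by $E_ae^L$. The coefficient of $\lambda_1\cdots\lambda_m$ reads
$$\sum_iu_i\xi_ic_i(B)=\frac1N\sum_{l=1}^m\kappa_a(X_1,\dots,T_\xi X_l,\dots,X_m). \tag{9}$$

**Cumulants of derivatives.** An *entry* is a function $T_\xi\cdots T_{\xi'}\mathcal F$ carrying zero or more deterministic vectors. Let $B$ be a list of $m\geq1$ entries carrying $p$ vectors in total. Give each vector an exponent $\varrho(\xi)\in[1,\infty]$ such that $1/\varrho_B:=\sum_\xi1/\varrho(\xi)\le1$. Put $\|B\|=\prod_\xi\|\xi\|_{\varrho(\xi)}$, the empty product being 1.

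**Lemma 3 (Hölder bounds).** *For every such list,*
$$|\kappa_a(B)|\le CN\varepsilon^m\|B\|\qquad\text{if }2\le m+p\le r+1, \tag{10}$$
$$\|c(B)\|_{\varrho_B}\le C\varepsilon^m\|B\|\qquad\text{if }m+p\le r. \tag{11}$$

**Proof.** We use induction on $m$, for all $a$ simultaneously.

*Bound (10) for $m=1$.* Apply the chain and product rules to $\mathcal F(x)/x_+$ with $x=e^\theta$. An entry with $1\le p\le r$ vectors is then a linear combination, with coefficients depending only on $p$, of terms
$$\sum_{j_1,\dots,j_g}\pi_{j_1}\cdots\pi_{j_g}\;\partial_{j_1}\cdots\partial_{j_l}\mathcal F(\pi)\;\xi^{(1)}_{j_1}\cdots\xi^{(g)}_{j_g},\qquad0\le l\le g\le p.$$
Here the $p$ vectors are split into $g$ non-empty groups, and $\xi^{(1)},\dots,\xi^{(g)}$ are the pointwise products over the groups. By (4) these terms are bounded functions of $\pi$, which justifies our uses of (9).

Consider the measure on $g$-tuples
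$$\nu(j_1,\dots,j_g)=E_a\big[\pi_{j_1}\cdots\pi_{j_g}|\partial_{j_1}\cdots\partial_{j_l}\mathcal F|\big].$$
We claim that each one-dimensional marginal of $\nu$ is at most $CN\varepsilon\,u$. For $l\ge2$ this is immediate from (4). For $l\le1$, let $\psi$ be the digamma function and note that
$$E_{a+e_j}\log(1/\pi_j)=\psi(N+1)-\psi(a_j+1)\le\psi(N+1)-\psi(1)\le1+\log N.$$
Hence $E_a[\pi_j|\partial_j\mathcal F|]\le2N\varepsilon\,u_j$, which settles the marginal of $j_1$ for $l=1$. Summing over $j$, the function $W=\sum_i\pi_i|\partial_i\mathcal F|$ satisfies $E_aW\le2N\varepsilon$. The same bound at $a+e_j$ gives $E_a[\pi_jW]=u_jE_{a+e_j}W\le CN\varepsilon\,u_j$. Since $|\mathcal F|\le W$ by Euler's identity, the remaining marginals are covered. Hölder's inequality for $\nu$ now gives (10).

*From (10) to (11) for the same $m$.* In (9), give the new vector $\xi$ the exponent conjugate to $\varrho_B$. Apply (10) to the right side and use duality.

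*From (11) for fewer entries to (10) for $m\ge2$.* Each block in (8) has fewer than $m$ entries, so (11) applies to it. By Hölder's inequality the sum over $i$ is at most $C\varepsilon_{N+k}^m\|B\|_{(k)}$, where the norms in $\|B\|_{(k)}$ have weights $u^k$. Since $Eu^k=u$, Hölder's inequality also gives $E\|B\|_{(k)}\le\|B\|$. Now sum over $k$ by (6) with $\beta=0$. ∎

These bounds do not involve $\sigma$. We need bounds that do, because $\sigma$ can be far below $N^{-1/2}$, as for mutual information near independence. Put
$$D_j(i):=\kappa_j(a+e_i)-\kappa_j(a),\qquad h:=\frac1{N+1}.$$

**Theorem 4 (Cumulant bounds).** *Let $\mathcal F$ be $r$-regular, $N\geq1$ and $1\le j\le r$. Then:*

*(a) $\|D_1\|_2^2\le h\sigma^2$, $\ \|D_j\|_\infty\le C\varepsilon^j$, and $\|D_j\|_2\le C\varepsilon^{j-1}\sigma\sqrt h$.*

*(b) $|\kappa_j|\le C\varepsilon^{j-2}\sigma^2$ for $j\ge3$.*

*(c) $|\partial\kappa_j/\partial a_i|\le C\varepsilon^j$ for every $i$.*

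**Proof.** (a) Write $c[j]=c(\mathcal F,\dots,\mathcal F)$ with $j$ copies, so that $D_1=c[1]$. By (11), $\|c[j]\|_\infty\le C\varepsilon^j$. Since $\operatorname{Var}_a(\sum_i\xi_i\pi_i)\le h\|\xi\|_2^2$,
$$\|c[1]\|_2^2=\operatorname{Cov}_a\Big(\mathcal F,\sum_ic_i[1]\pi_i\Big)\le\sigma\sqrt h\,\|c[1]\|_2.$$
This is the first claim, and the case $j=1$ of
$$\|c[j]\|_2\le C\varepsilon^{j-1}\sigma/\sqrt N. \tag{12}$$

We prove (12) by induction. For $j\ge2$, (9) gives
$$\sum_iu_i\xi_ic_i[j]=\frac jN\,\kappa_a(\mathcal F,\dots,\mathcal F,T_\xi\mathcal F).$$
Apply (8) to this cumulant. Every partition there has a block containing $T_\xi\mathcal F$, and at least one other block, which consists of fewer than $j$ plain copies of $\mathcal F$. Bound the first in $\|\cdot\|_2$ by (11), the second in $\|\cdot\|_2$ by (12), and any others in $\|\cdot\|_\infty$. With $\sigma_k^2=\kappa_2(a^k)$, the cumulant is in absolute value at most
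$$C\sum_k\frac{\varepsilon_{N+k}^{j-1}}{\sqrt{N+k}}\,E\Big[\sigma_k\Big(\sum_iu^k_i\xi_i^2\Big)^{1/2}\Big]\le C\varepsilon^{j-1}\sqrt N\,\sigma\|\xi\|_2.$$
Here we used Cauchy–Schwarz, $E\sigma_k^2\le\sigma^2$, and (6) with $\beta=\frac12$. Duality proves (12). Part (a) now follows from (7).

(b) In (8), bound two blocks by (12) and the others in $\|\cdot\|_\infty$. This gives $|\kappa_j|\le C\sum_k\varepsilon_{N+k}^{j-2}E\sigma_k^2/(N+k)$. Apply (6) with $\beta=1$.

(c) Differentiating the Dirichlet density shows that $\partial\kappa_j/\partial a_i=\kappa_a(\mathcal F,\dots,\mathcal F,\log\pi_i)$, with $j$ copies of $\mathcal F$. More generally, let $B$ consist of $m\ge0$ entries and one function $T_\xi\cdots T_{\xi'}\log\pi_i$. Suppose it carries $p$ vectors in total, all with exponent $\infty$. We show by induction on $m$ that
$$|\kappa_a(B)|\le C\varepsilon^m\|B\|\qquad\text{if }1\le m+p\le r.$$
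For $m=0$, the derivatives of $\log\pi_i=\theta_i-\log\sum_je^{\theta_j}$ are pointwise at most $C\|B\|$ in absolute value.

For $m\ge1$ use (8). The block $B'$ containing the logarithm has $m'<m$ entries. By (9) and the induction hypothesis, $\|c(B')\|_1\le C\varepsilon^{m'}\|B'\|/N$. The other blocks are bounded in $\|\cdot\|_\infty$ by (11). The $k$th term of (8) is thus at most $C\varepsilon^m_{N+k}\|B\|/(N+k)$, and (6) with $\beta=1$ finishes the induction. ∎

## 4 Edgeworth Expansions of Every Order

We now turn the cumulant bounds into a bound on the distribution function. Along the urn, $P_{a^k}[\mathcal F\le x]$ is a martingale, and its Edgeworth approximation is almost one. We will show that the accumulated defect is of the claimed order.

**The expansion.** Let $f(y,S)=\Phi(y/\sqrt S)$ and $\lambda=-\partial/\partial y$, so that $\partial f/\partial S=\frac12\lambda^2f$. Give $\kappa_j$ the *weight* $j-2$, and define
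$$\mathcal E_r(x):=\Big[\exp\Big(\sum_{j=3}^r\kappa_j\frac{\lambda^j}{j!}\Big)\Big]_{\text{weight}\le r-2}f(x-F,\sigma^2).$$
With $y=(x-F)/\sigma$, the first two cases are
$$\mathcal E_2=\Phi(y),\qquad \mathcal E_3=\Phi(y)-\frac{\kappa_3}{6\sigma^3}(y^2-1)\varphi(y).$$

**A slowly shrinking scale.** For a large constant $A$ put
$$h_k=\frac1{N+k+1},\qquad\delta_0=A\varepsilon_N,\qquad\delta_{k+1}=(1-\tfrac34h_k)\,\delta_k.$$
From $1-\frac34h\ge(1-h)^{3/4}$ we get $\delta_k\ge\delta_0(N/(N+k))^{3/4}$. So by (5) and $h_k\le\frac12$,
$$\delta_k\ge\delta_{k+1}\ge\tfrac14A\,\varepsilon_{N+k}. \tag{13}$$
The rate $\frac34$ matters in both directions. It is slow enough for $\delta_k$ to dominate $\varepsilon_{N+k}$, and it exceeds the rate $\frac12$ at which Theorem 4(a) allows $\sigma_k$ to shrink.

**Theorem 5 (Uniform Edgeworth expansion).** *Let $\mathcal F$ be $r$-regular. For every $d$ and every $a\in(0,\infty)^d$ with $N\ge1$,*
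$$\sup_x\big|P_a[\mathcal F\le x]-\mathcal E_r(x)\big|\le C(\varepsilon/\sigma)^{r-1},$$
*where $C$ depends only on $r$.*

**Proof.** *One step.* A prime denotes the value after one observation. We claim that, if $\varepsilon/\sigma$ is below a small constant,
$$|E\,\mathcal E_r'(x)-\mathcal E_r(x)|\le Ch(\varepsilon/\sigma)^{r-1}. \tag{14}$$
Rescale $\mathcal F$ so that $\sigma=1$. Then $|D_2|\le\frac12$. Give $D_j$ the *degree* $j$. Since $\sum_iu_iE_{a+e_i}e^{\mu\mathcal F}=E_ae^{\mu\mathcal F}$ for all $\mu$,
$$E\Big[\text{degree-}g\text{ part of }\exp\sum_{j\le r}D_j/j!\Big]=0\qquad(1\le g\le r). \tag{15}$$
By Theorem 4(a), a monomial in the $D_j$ of degree $g$ with at least two factors has mean absolute value $O(h\varepsilon^{g-2})$. By (15), also $ED_g=O(h\varepsilon^{g-2})$, and $ED_1=0$.

The function $\mathcal E_r'$ is a polynomial in the $\kappa_j+D_j$, $j\ge3$, whose coefficients are derivatives of $f$ at $(x-F-D_1,1+D_2)$. Expand these coefficients to order $r$ in $(D_1,D_2)$. All derivatives of $f$ are bounded for $S\ge\frac12$. So the remainder is $O((|D_1|+|D_2|)^{r+1})$, with mean $O(h\varepsilon^{r-1})$.

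What is left is a finite set of terms of the formal product
$$\exp\Big(\sum_{j=3}^r\kappa_j\frac{\lambda^j}{j!}\Big)\exp\Big(\sum_{j=1}^rD_j\frac{\lambda^j}{j!}\Big)f(x-F,1).$$
Consider a term of this product whose $\kappa$-monomial has weight $w$ and whose $D$-monomial has degree $g$.

- The terms present with $g=0$ make up $\mathcal E_r$. Those with $g=1$ have mean zero.
- If $g\ge2$ and $w+g>r$, the term has mean $O(h\varepsilon^{w+g-2})=O(h\varepsilon^{r-1})$, by Theorem 4(b).
- If $g\ge2$ and $w+g\le r$, the term has not been truncated. Indeed, its order in $(D_1,D_2)$ is at most $r$, and its weight, counting $D_j$ like $\kappa_j$ for $j\ge3$, is at most $w+g-2\le r-2$. So for each such $\kappa$-monomial and $g$, all terms are present, and their sum has mean zero by (15).

This proves (14).

*Summing the steps.* Let $\Pi_k=(\delta_k/\sigma_k)^{r-1}$, and let $\tau$ be the first $k$ with $\Pi_k\ge1$. For $k<\tau$ we have $\varepsilon_{N+k}/\sigma_k\le4/A$ by (13). The law of total variance gives $ED_2=-ED_1^2\ge-h\sigma^2$. With Theorem 4(a) and a second-order Taylor expansion, we obtain for $k<\tau$
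$$E[\Pi_{k+1}\mid a^k]\le\Pi_k\,(1-\tfrac34h_k)^{r-1}\Big(1+\frac{r-1}2h_k+\frac{Ch_k}{A^2}\Big)\le\Pi_k\Big(1-\frac{h_k}{10}\Big),$$
once $A\geq4$ is large enough in terms of $r$. Hence for every $k$,
$$E\,\Pi_{k\wedge\tau}+\frac1{10}E\sum_{j<k\wedge\tau}h_j\Pi_j\le\Pi_0. \tag{16}$$

Suppose that $x$ is not an atom of $\mathcal F$. Let $R_k$ be the difference between $P_{a^k}[\mathcal F\le x]$ and $\mathcal E_r(x)$ computed at $a^k$. By (14) and (16),
$$|R_0|\le E|R_{k\wedge\tau}|+C\Pi_0.$$
Theorem 4(b) gives $|\mathcal E_r|\le C\max(1,\varepsilon/\sigma)^{r-2}$ at every state. So $|R_\tau|\le C\Pi_\tau$ on $\{\tau<\infty\}$, and $|R_k|\le C$ for $k<\tau$.

On $\{\tau=\infty\}$ the standardized cumulants stay bounded, $\kappa_1(a^k)\to\mathcal F\ne x$, and $\sigma_k\to0$. Both terms of $R_k$ then converge to the indicator of $\{\mathcal F\le x\}$, so $R_k\to0$. Bounded convergence and (16) give $|R_0|\le C\Pi_0$. This is the claim, and it extends to atoms $x$ by right continuity. ∎

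## 5 Conservative Quantiles at Every Level

Theorem 5 says nothing about tail probabilities smaller than its error term. This section gives a bound that holds at all levels. Instead of an approximate martingale we use an exact submartingale.

**The comparison function.** For a constant $b>0$ and $y\in\mathbb R$, $S\ge0$, $\delta>0$, put
$$Y=y-2b\delta,\qquad T=S+b\delta^2+\delta Y,\qquad\Psi(y,S,\delta)=\begin{cases}\Phi(Y/\sqrt T)&T>0,\\0&T\le0.\end{cases} \tag{17}$$
The argument of $\Phi$ has the shape familiar from Bernstein's inequality. The next lemma, proved in Appendix A, says that a slight decrease of $\delta$ pays for one non-Gaussian step.

**Lemma 6 (One step).** *$\Psi$ is non-increasing in $\delta$. There are absolute constants $b\geq100$ and $\eta\in(0,1]$ with the following property. Let $0<h\le1$, and let $D_1,D_2$ be random variables with $S+D_2\ge0$ and*
$$ED_1=0,\quad ED_2=-ED_1^2,\quad|D_1|\le\eta\delta,\quad|D_2|\le\eta\delta^2,\quad ED_1^2\le hS,\quad ED_2^2\le\eta^2\delta^2hS.$$
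*Then $E\,\Psi(y-D_1,S+D_2,\delta)\ge\Psi\big(y,S,(1+\tfrac h2)\delta\big)$.*

**Theorem 7 (Uniform quantile inequality).** *Let $\mathcal F$ be 2-regular. There is an absolute constant $C$ such that, for every $d$, every $a\in(0,\infty)^d$ with $N\ge1$, and every $z\in\mathbb R$,*
$$|q(z)-F-z\sigma|\le C(1+z^2)\,\varepsilon.$$

**Proof.** Take $\delta_k$ as in Section 4, with $A$ a large absolute constant. By Theorem 4(a) and (13), step $k$ of the urn satisfies the hypotheses of Lemma 6 with $h=h_k$ and $\delta=\delta_{k+1}$. Also $\delta_k\ge(1+h_k/2)\delta_{k+1}$. Hence
$$\Psi_k:=\Psi\big(x-\kappa_1(a^k),\,\sigma_k^2,\,\delta_k\big)$$
is a submartingale with values in $[0,1]$.

On $\{\mathcal F>x\}$, the quantity $Y$ in (17) converges to $x-\mathcal F<0$ and $T$ converges to 0. So $\Psi_k\to0$ there, and
$$P_a[\mathcal F\le x]\ge E\lim_k\Psi_k\ge\Psi(x-F,\sigma^2,\delta_0).$$
The right side equals $\Phi(z)$ at
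$$x=F+2b\delta_0+\tfrac12\delta_0z^2+z\sqrt{\sigma^2+b\delta_0^2+\tfrac14\delta_0^2z^2}\ \le\ F+z\sigma+(3b+2z^2)\delta_0.$$
This proves the upper bound on $q(z)$.

The same argument for $-\mathcal F$ gives $P_a[\mathcal F<F+z'\sigma-(3b+2z'^2)\delta_0]\le\Phi(z')$ for all $z'$. Letting $z'\uparrow z$ gives the lower bound. ∎

## 6 Robust Credible Intervals

So far we have considered one posterior at a time. Since the bounds are uniform in $a$, they hold across the whole IDM.

**Variation with the prior.** Fix counts $n_i\ge0$ and $s\ge1$. Let $a_i=n_i+st_i$, with $t$ in the open simplex, so that $N=n+s$. We index posterior quantities by $t$, and put $\overline F=\sup_tF_t$ and $\underline F=\inf_tF_t$. An interval is *robust $\alpha$-credible* if it contains $\mathcal F$ with $P_t$-probability at least $\alpha$ for every $t$.

Fix any reference prior $t^*$, and mark its quantities by a star. The segment between two parameter vectors of the IDM has constant $N$ and $\ell_1$-length at most $2s$. So Theorem 4(c) gives
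$$|\kappa_{j,t}-\kappa_{j*}|\le Cs\,\varepsilon^j\qquad(1\le j\le r). \tag{18}$$
When $\sigma_*\gg\varepsilon$, the main effect of changing the prior is therefore a translation of the posterior of $\mathcal F$.

**Theorem 8 (Robust credible intervals).** *Let $\mathcal F$ be 2-regular in (a), and 3-regular in (b) and (c). The following hold for all $d$, all counts and all $t^*$. The constant $C$ is absolute, and the $O$-constants depend only on $z$ and $s$.*

*(a) For $z>0$ and $\alpha=2\Phi(z)-1$, the interval with endpoints*
$$F_*\pm\big(z\sigma_*+C(s+z^2)\varepsilon\big)$$
*is robust $\alpha$-credible. Each tail has probability at most $\Phi(-z)$ under every $t$.*

*(b) For $z\in\mathbb R$,*
$$\sup_tq_t(z)=\overline F+z\sigma_*+(z^2-1)\frac{\kappa_{3*}}{6\sigma_*^2}+O(\varepsilon^2/\sigma_*).$$
*The same holds for $\inf_tq_t(z)$, with $\underline F$ in place of $\overline F$.*

*(c) For $z>0$ and $\alpha=2\Phi(z)-1$, the least length of a robust $\alpha$-credible interval is $2z\sigma_*+O(\varepsilon^2/\sigma_*)$.*

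**Proof.** (a) By (18), $|F_t-F_*|\le Cs\varepsilon$ and $|\sigma_t-\sigma_*|\le C\sqrt s\,\varepsilon$. Insert these in Theorem 7, and use $2z\sqrt s\le s+z^2$.

For (b) and (c), let constants depend on $z$ and $s$, and put $\gamma=\varepsilon/\sigma_*$. Theorems 7 and 4(b) and part (a) settle the case in which $\gamma$ exceeds any fixed small constant, because then $\sigma_*=O(\varepsilon)$ and $\varepsilon=O(\varepsilon^2/\sigma_*)$. So let $\gamma$ be small. By (18) and Theorem 4(b),
$$\sigma_t=\sigma_*(1+O(\gamma^2)),\qquad\Lambda_t:=\frac{\kappa_{3,t}}{6\sigma_t^3}=\Lambda_*+O(\gamma^3),\qquad\Lambda_*=O(\gamma).$$
Theorem 5 gives, uniformly in $y$ and $t$,
$$P_t[\mathcal F\le F_t+\sigma_ty]=\Phi(y)-\Lambda_t(y^2-1)\varphi(y)+O(\gamma^2). \tag{19}$$
By continuity of the main terms, the same holds with strict inequality on the left.

(b) Take $y=z+\Lambda_t(z^2-1)\pm M\gamma^2$, with $M$ a constant and $M\gamma\le1$. The right side of (19) becomes $\Phi(z)\pm M\varphi(z)\gamma^2+O(\gamma^2)$, where the $O$-constant does not depend on $M$. For large $M$ these two values enclose $\Phi(z)$. Hence
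$$q_t(z)=F_t+z\sigma_*+(z^2-1)\sigma_*\Lambda_*+O(\sigma_*\gamma^2)$$
uniformly in $t$. Take the supremum or the infimum.

(c) Put $G(w,l)=\Phi(w+l)-\Phi(w-l)$. The function $(y^2-1)\varphi(y)$ is even, bounded and Lipschitz. So by (19), an interval with center $F_t+w\sigma_t$ and half-length $l\sigma_t$ has $P_t$-probability
$$G(w,l)+O(\gamma\min(|w|,1))+O(\gamma^2). \tag{20}$$
For the interval $F_*\pm\sigma_*(z+M\gamma^2)$ we have $w=O(\gamma)$ and $l=z+M\gamma^2+O(\gamma^2)$ under every $t$. Since $G(w,l)=G(0,l)+O(w^2)$, this interval is robust $\alpha$-credible for large $M$.

Conversely, take an interval with $l\le z$ that is $\alpha$-credible under $t^*$. By (20), $G(w,l)\ge\alpha/2$. This confines $(w,l)$ to a compact set with $l\ge c$, on which $G(w,l)\le\alpha-c(z-l)-cw^2$. Using (20) again,
$$c(z-l)\le C\gamma|w|-cw^2+C\gamma^2\le C'\gamma^2.\qquad∎$$

**One-sided versus two-sided bounds.** By (b), one-sided bounds depend on both the imprecision and the skewness at order $\varepsilon$. By (c), both effects cancel at that order in the shortest two-sided length. An interval that starts from $[\underline F,\overline F]$ and adds $z\sigma_*$ on each side is therefore longer than necessary by $\overline F-\underline F$, up to $O(\varepsilon^2/\sigma_*)$.

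## 7 Entropy and Mutual Information

We illustrate the results on the two functionals that motivated them.

**Evaluating the formulas.** For information measures, $F$ has a closed form in terms of $\psi$ [WW95, HZ05]. The $j$th moment is a sum, over $j$-tuples of cells, of Dirichlet integrals of dimension below $2^j$, because $j$ cells split the alphabet into at most $2^j$ parts. This gives $\sigma$ and $\kappa_3$. Hutter [Hut09] provides $\overline F$ and $\underline F$ exactly for the entropy, and conservative bounds on them for the mutual information.

**Example 9 (One observation per cell).** Take a $g\times g$ table with all counts equal to 1, fixed $s$, uniform $t$, and $g\to\infty$. For a symmetric Dirichlet law with parameter $\beta$ per cell, the entropy has variance
$$\frac{\beta+1}{N+1}\psi'(\beta+1)-\psi'(N+1)$$
[NSB02]. The joint entropy has $\beta\to1$, and the two marginal entropies have $\beta\to\infty$. It follows that
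$$N\operatorname{Var}[\mathcal I]\to2\psi'(2)-1\approx0.29.$$
No single cell has an approximately Gaussian posterior here. The leading-order variance used in [Hut09, §8] is zero, because $u$ is a product distribution, so it is essential that our theorems use the exact variance. With it, Theorem 5 shows that $\mathcal I$ is normal up to an error $O(n^{-1/2}\log n)$. Theorem 8(b) gives its robust bounds up to $O(n^{-3/2}\log^2n)$. ◇

**Example 10 (The error orders are sharp).** Take the entropy with $d=2$ and $a=(\beta,N-\beta)$, where $\beta$ is fixed and $N\to\infty$. Then $N\pi_1$ converges in law to a Gamma$(\beta)$ variable, and so does $N\mathcal H/\log N$. All moments converge as well, since $0\le\mathcal H\le\pi_1\log(e/\pi_1)\le\pi_1\log N+1/N$. For $\beta=1$ this gives
$$\frac N{\log N}\big(q(z)-F-z\sigma\big)\to-\log\Phi(-z)-1-z.$$
The limit is non-zero at $z=0$ and is asymptotic to $z^2/2$ as $z\to\infty$. So neither the logarithm nor the factor $1+z^2$ in Theorem 7 can be improved.

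For general $\beta$ we have $\varepsilon/\sigma\to K/\sqrt\beta$. Theorem 5 then becomes the classical Edgeworth expansion of the Gamma law, whose error has exact order $\beta^{-(r-1)/2}$ as $\beta\to\infty$. So the exponent $r-1$ is sharp too.

Finally, in the IDM with $n_1$ fixed, $\kappa_{3*}/\sigma_*^2\sim2\log N/N$ and $\overline F-\underline F\sim s\log N/N$. The skewness term in (3) is thus comparable to the whole imprecision. ◇

## 8 Conclusions

For entropy, mutual information and all other regular functionals, a Dirichlet posterior is Gaussian up to a quantile error of order $(1+z^2)\log(eN)/N$. Each further Edgeworth term improves the bound on the distribution function by a factor $\log(eN)/(N\sigma)$. The size of the alphabet, empty cells and vanishing gradients matter only through the cumulants. This supplies the error control that was missing from the robust credible intervals of [Hut09], and it identifies the skewness term needed for second-order accuracy.

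There are two limitations. We have not evaluated the constants, so Theorem 8(a) gives the form and order of a conservative widening but not a numerical value for it. Also, the theorems concern posterior probabilities. They make no claim about frequentist coverage, which can fail for large alphabets because the posterior mean is biased.

## A Properties of the $\Psi$ Function

We prove Lemma 6. In this appendix $C$, $c$ and $O(\cdot)$ are absolute and do not depend on $b\ge100$ or $\eta\le1$.

**Monotonicity.** Put $\zeta=Y/\sqrt T$. From $\partial_\delta Y=-2b$ and $\partial_\delta T=Y$ we get
$$-\partial_\delta\Psi=\varphi(\zeta)\,\frac{2b+\zeta^2/2}{\sqrt T}\qquad(T>0). \tag{21}$$
Since $T\le0$ forces $Y<0$, the function $\Psi$ is continuous. Hence it is non-increasing in $\delta$.

**Normalization.** By scaling, assume $\delta=1$. Put $V=S+b$, so that $T=V+Y$, and put $v=ED_1^2$. Replace $h$ by $\min(h,1/V)$, which only strengthens the conclusion. Since $|D_1|,|D_2|\le\eta$, we then have
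$$hV\le1,\qquad v\le hV,\qquad ED_2^2\le\eta^2hV,\qquad|ED_1D_2|\le\eta hV. \tag{22}$$
The random step sends $(Y,T)$ to $(Y-D_1,\,T+D_2-D_1)$. Call the resulting value $\Psi'$. Changing $\delta$ from 1 to $1+\rho$ sends $(Y,T)$ to
$$Y_\rho=Y-2b\rho,\qquad T_\rho=T+\rho Y-b\rho^2. \tag{23}$$
If $T\le0$, the right side of the claimed inequality vanishes by monotonicity. So assume $T>0$.

**Case 1: $Y\ge-7T$.** Here $\vartheta:=Y/T\in[-7,1]$ and $T\ge V/8>12$. Call a point *near* if both its coordinates are within 2 of $(Y,T)$. The gradient of $Y^2/T$ is bounded on the near points. So $\zeta^2$ changes there by $O(1)$, while $\varphi(\zeta)$, $1+\zeta^2$ and $T$ change by bounded factors.

Recall that $f(Y,T)=\Phi(Y/\sqrt T)$ satisfies $f_T=\frac12f_{YY}$. For $3\le j\le6$ and at near points,
$$|\partial_Y^jf|\le C\varphi(\zeta)(1+|\zeta|)^{j-1}T^{-j/2}\le CU,\qquad U:=\varphi(\zeta)(1+\zeta^2)T^{-3/2},$$
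because $1+|\zeta|\le C\sqrt T$. This bounds $f_{YT}$, $f_{TT}$ and all third derivatives of $f$.

Expand $\Psi'$ to second order and take the mean. The terms $-vf_T$ and $\frac12vf_{YY}$ cancel. By (22), and since $E(|D_1|+|D_2|)^3=O(\eta hV)$,
$$E\Psi'-\Psi(y,S,1)=v\big(f_{YT}+\tfrac12f_{TT}\big)+O(\eta hVU).$$
Direct differentiation gives
$$f_{YT}+\tfrac12f_{TT}=\frac{\varphi(\zeta)}{8T^{3/2}}\big[(4-\vartheta)\zeta^2-4+3\vartheta\big]\ge-\frac{4\varphi(\zeta)}{T^{3/2}}.$$
Since $v\le hV\le8hT$,
$$E\Psi'-\Psi(y,S,1)\ge-C_1h\,\varphi(\zeta)\,T^{-1/2}(1+\eta\zeta^2). \tag{24}$$

Now let $0\le\rho\le h/2$. If $Y\le V$, then $|Y|\le V$, and $(Y_\rho,T_\rho)$ is near by (22) and (23). If $Y>V$, then $Y_\rho\ge Y/2$ and $0<T_\rho\le2T$, so $\zeta_\rho:=Y_\rho/\sqrt{T_\rho}\ge\zeta/\sqrt8>0$. Also $\zeta_\rho\le\zeta$ by monotonicity, so $\varphi(\zeta_\rho)\ge\varphi(\zeta)$. In both situations, integrating (21) gives
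$$\Psi(y,S,1)-\Psi(y,S,1+\tfrac h2)\ge c_1h\,\varphi(\zeta)\,T^{-1/2}(b+\zeta^2). \tag{25}$$
Adding (24) and (25) proves the claim if $b\ge C_1/c_1$ and $\eta\le c_1/C_1$.

**Case 2: $Y<-7T$.** Put $w=-Y$. Then $T<w/7$ and $w>7V/8>87$. Define $\chi(p)=\Phi(-w/\sqrt p)$ for $p>0$ and $\chi(p)=0$ otherwise. For $0<p\le T+1\le w/6$,
$$\frac{\chi''(p)}{\chi'(p)}=\frac{w^2}{2p^2}\Big(1-\frac{3p}{w^2}\Big)\ge12.$$
So on $(-\infty,T+1]$, $\chi$ is a convex non-decreasing function of $e^{12p}$.

We have $\Psi'=\chi(T+R)$, where
$$R=\frac{T+D_2-D_1}{(1+D_1/w)^2}-T=D_2-\Big(1+\frac{2T}w\Big)D_1+O\Big(\frac{D_1^2+D_2^2}w\Big).$$
For $b$ large and $\eta$ small, this gives
$$|R|\le\tfrac1{12},\qquad ER\ge-2v-ED_2^2,\qquad D_1^2\le2R^2+5D_2^2.$$
Since $e^x\ge1+x+x^2/3$ for $|x|\le1$,
$$Ee^{12R}\ge1+12ER+48ER^2\ge1-24v+24v-C\,ED_2^2\ge1-C\eta^2hV.$$
As $hV\le1$ and $V\le2w$, it follows for small $\eta$ that $\frac1{12}\log Ee^{12R}\ge-hw/2$. Jensen's inequality then gives
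$$E\Psi'\ge\chi(T-hw/2).$$
By (23), $Y_{h/2}\le-w$ and $T_{h/2}\le T-hw/2$. Hence $\Psi(y,S,1+\frac h2)\le\chi(T-hw/2)$, which completes the proof. ∎

## B Symbols

| Symbol | Explanation |
|---|---|
| $d,\ \pi,\ \Delta$ | number of categories, chances, simplex |
| $n_i,\ s,\ t$ | counts, prior strength, prior mean |
| $a,\ N,\ u$ | Dirichlet parameter, its sum, $a/N$ |
| $a^k,\ u^k,\ \sigma_k$ | values after $k$ steps of the urn |
| $\mathcal F,\ \mathcal H,\ \mathcal I$ | functional, entropy, mutual information |
| $F,\ \sigma^2,\ \kappa_j$ | posterior mean, variance and cumulants of $\mathcal F$ |
| $\underline F,\ \overline F$ | lower and upper mean under the IDM |
| $q(z)$ | posterior quantile at level $\Phi(z)$ |
| $K,\ \varepsilon$ | regularity constant, $K\log(eN)/N$ |
| $h,\ D_j$ | $1/(N+1)$, change of $\kappa_j$ after one observation |
| $T_\xi$ | derivative in direction $\xi$ in logarithmic coordinates |
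| $\mathcal E_r,\ \Psi$ | Edgeworth approximation, comparison function (17) |
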